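# ON BAYES ESTIMATORS WHICH DOMINATE THE MLE OF A BOUNDED CAUCHY LOCATION PARAMETER FOR EVERY BOUND

Claude

*Autonomous unpublished manuscript*

A location parameter $\theta\in\mathbb R^p$ with $\|\theta\|\le m$ is to be estimated from one observation, with known scale and under squared error loss. Known conditions for the Bayes estimator with a given prior on $\theta/m$ to dominate the maximum likelihood estimator $\delta_{\rm mle}$ require $m$ to lie below a cutoff point. We ask whether this cutoff can be infinite, and find that the answer depends on the tails. (i) For univariate symmetric unimodal models with a positive continuous density and a finite fourth moment, every prior fails for all large $m$, and the cutoffs are bounded uniformly over priors. (ii) For the univariate Cauchy model, the equal mixture of the arcsine and boundary uniform priors yields dominance for every $m$, although neither component does. (iii) For the $p$-variate Student model with $p\ge2$ and $\nu\le\max(1,2-28/p)$ degrees of freedom, the prior proportional to $(m^2-\|\theta\|^2)^{\nu/2-1}$ yields dominance for every $m$. For $\nu\ge2$ this prior fails for large $m$ in every dimension. The dominating estimators are admissible and have elementary closed forms.

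*Key words and phrases:* Admissibility, arcsine prior, Bayes estimator, Cauchy and Student models, cutoff point, dominance, maximum likelihood estimator, restricted parameter space.

## 1. Introduction

Let $X=\theta+\sigma Z$, where $Z$ has a known spherically symmetric unimodal density on $\mathbb R^p$, $\sigma$ is known, and $\|\theta\|\le m$. Estimators are compared through the risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. The benchmark is $\delta_{\rm mle}$, the projection of $X$ onto the ball.

For a probability measure $\Pi$ on the closed unit ball, let $\delta_\Pi$ be the posterior mean when $\theta/m\sim\Pi$. Write $\delta_{BU}$ when $\Pi$ is uniform on the boundary. The following results are typical of what is known.

- (i) For normal models, $\delta_{BU}$ dominates $\delta_{\rm mle}$ if $m\le\sigma\sqrt p$ (Marchand and Perron (2001)).
- (ii) For the univariate Cauchy model, $\delta_{BU}$ dominates $\delta_{\rm mle}$ if $m\le\sigma$ (Marchand and Perron (2005)). Every $\delta_\Pi$ with $\Pi$ symmetric does so if $m\le\sigma/\sqrt3$ (Marchand, Ouassou, Payandeh and Perron (2008)).
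- (iii) For normal, Laplace, logistic and hyperbolic secant models, Marchand *et al.* (2008) tabulate bounds on $m/\sigma$ which ensure dominance for uniform and power priors.

Related findings are due to Marchand and Perron (2009), Fourdrinier and Marchand (2010), and Kortbi and Marchand (2012). Statements such as (i)–(iii) are lower bounds for the cutoff point
$$c_\Pi=\sup\{c\ge0:\ \delta_\Pi\text{ dominates }\delta_{\rm mle}\text{ whenever }0<m\le c\sigma\}.$$
Marchand *et al.* (2008) treat light and heavy tails side by side and obtain conditions of the same form for both. This leads us to ask whether a restriction on $m$ is needed in both cases: **can $c_\Pi$ be infinite?**

The results we know of which hold for every $m$ are of other kinds. Complete class theory supplies, for each $m$, a dominating Bayes estimator, but does not identify it. Moors (1981) and Charras and van Eeden (1991) obtain improvements by modifying $\delta_{\rm mle}$, and these need not be admissible (Dou and van Eeden (2006)). Hartigan (2004) and Kubokawa (2005) give Bayes estimators which improve for all $m$ on the weaker benchmark $X$. We are not aware of an earlier example with $c_\Pi=\infty$, nor of an upper bound valid for all priors.

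We provide both. For $p=1$, a positive continuous density and $EZ^4<\infty$, we show that $\sup_\Pi c_\Pi<\infty$ (Theorem 1, Corollary 1). For the Cauchy model in every dimension, we give an explicit $\Pi$ with $c_\Pi=\infty$ (Theorems 2 and 3). Theorem 3 also covers Student models with $\nu<2$ degrees of freedom in sufficiently high dimension.

The constructions rest on a closed form. For a suitable beta-type prior, the Student posterior mean is the foot of an angle bisector (Lemma 2). We then condition on $\|X\|$, following Moors (1981) and Marchand and Perron (2001, 2005). For large $m$ the conditional risk differences take both signs, so the gains have to be weighed against the losses.

Section 2 introduces the estimators and the required lemmas. Section 3 bounds the cutoff points under a fourth moment condition, and Section 4 contains the dominance results. Several proofs are deferred to the Appendix.

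## 2. Definitions and technical lemmas

The Student model with $\nu>0$ degrees of freedom is written as
$$f(x\mid\theta)\propto Q^{-(p+\nu)/2},\qquad Q=\|x-\theta\|^2+\sigma^2. \tag{2.1}$$
Thus $\sigma$ is $\sqrt\nu$ times the usual scale, and $\nu=1$ is the Cauchy model.

**DEFINITION 1.** For $r=\|x\|$, set
$$r_\pm=\sqrt{(r\pm m)^2+\sigma^2},\qquad L_m=\Big(\frac{r_++r_-}{2}\Big)^2,\qquad \rho_m=\frac{m^2r}{L_m}=m\,\frac{r_+-r_-}{r_++r_-}.$$
The *bisector estimator* is $\delta_{\rm bis}(x)=m^2x/L_m$. We write $L=L_1$, $\rho=\rho_1$, $t=L-1$ and $u=\rho^2$. Finally, $\Pi_\nu$ denotes the law on the unit ball with density proportional to $(1-\|\theta\|^2)^{\nu/2-1}$.

To explain the name, take $p=1$ and the triangle with vertices $(\pm m,0)$ and $(x,\sigma)$. The bisector of the angle at $(x,\sigma)$ meets the base at $\delta_{\rm bis}(x)$. The half-plane picture of the Cauchy family is familiar from McCullagh (1996).

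**LEMMA 1.**

(a) *$L_m>(r\vee m)^2$, and both $L_m$ and $\rho_m$ are nondecreasing in $m$. In particular, $0<\rho_m<r\wedge m$ for $r>0$.*

(b) *For $m=1$, we have $r^2+\sigma^2+1=L(1+u)$, $r_+r_-=L(1-u)$ and $\sigma^2=t(1-uL)$.*

(c) *For $m=1$, we have $Q=L\|\delta_{\rm bis}(x)-\theta\|^2+t(1-\|\theta\|^2)$.*

PROOF. We have $r_++r_->|r+m|+|r-m|$. Also, $\sqrt{L_m}$ is an even convex function of $m$, and $\sqrt{L_m}/m$ is an even convex function of $1/m$. This gives (a). Part (b) follows from $r_\pm=\sqrt L(1\pm\rho)$ and $r=\rho L$. Expanding the square and using (b) gives (c). ∎

**LEMMA 2.** *In model (2.1), for all $p\ge1$ and $\nu,m,\sigma>0$, we have $\delta_{\Pi_\nu}=\delta_{\rm bis}$.*

PROOF. Take $m=1$, fix $x$, and put $\delta=\delta_{\rm bis}(x)$. On a line $\theta=\delta+s\omega$ with $\|\omega\|=1$,
$$1-\|\theta\|^2=s^2P(1/s),\qquad P(y)=(1-u)y^2-2(\delta\cdot\omega)y-1.$$
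By Lemma 1(c), $Q=s^2\{L+tP(1/s)\}$. In polar coordinates centred at $\delta$, the contribution of this line to $\int(\theta-\delta)Q^{-(p+\nu)/2}d\Pi_\nu$ is a multiple of
$$\int s|s|^{p-1}(1-\|\theta\|^2)^{\nu/2-1}Q^{-(p+\nu)/2}ds=\int_{P>0}\operatorname{sgn}(y)\,P^{\nu/2-1}(L+tP)^{-(p+\nu)/2}dy,$$
where $y=1/s$. The set $\{P>0\}$ consists of one positive and one negative half-line. Reflection about the vertex of $P$ exchanges them and preserves $P$, so the integral vanishes. ∎

The cancellation along chords is adapted from Newton's argument on the attraction of a shell. For $p\ge2$ and $\nu<2$, $\Pi_\nu$ is a Riesz equilibrium measure of the ball (Landkof (1972)). For $p=\nu=1$ it is the arcsine law.

The next lemma concerns the distribution of $X$ only and does not involve $m$.

**LEMMA 3.** *In model (2.1), let $p\ge2$, $\nu<2$, $\varepsilon=2\nu/p\le1$ and $\|\theta\|=1$. Put*
$$g=E_\theta\Big[\frac{\theta\cdot X}{\|X\|}\ \Big|\ \|X\|=r\Big],\qquad \gamma=\frac{\varepsilon(1-u)}{1-u+\varepsilon u}\le1-u.$$

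(a) *We have $2g\le\rho(2+\gamma)\le3\rho-\rho^3$.*

(b) *The variable $t=t(\|X\|)$ has a density on $(\sigma^2,\infty)$ proportional to*
$$\Big(1-\frac{\sigma^2}{t}\Big)^{p/2-1}L^{-\nu/2}\,\frac{J(u)}{2t},\qquad\text{where}\quad 1\le J(u)\le\frac\varepsilon\gamma(1-u)^{-\nu/2}.$$

(c) *If $\nu\le1$, then also $J(u)\le4/\{\pi(1-u)\}$.*

PROOF. See the Appendix.

**DEFINITION 2.** For $p=1$, let $\Pi_*$ give mass $1/4$ to each of $\pm1$, and spread mass $1/2$ according to the arcsine density $1/(\pi\sqrt{1-\theta^2})$. Let $\delta_*=\delta_{\Pi_*}$ in the Cauchy model.

**LEMMA 4.** *We have*
$$\delta_*(x)=\frac{m^2x}{L_m}\Big(1+\frac{hT}{h+T}\Big),\qquad h=\frac{2r_+r_-}{r_+^2+r_-^2},\qquad T=\sqrt{1-\frac{m^2}{L_m}}. \tag{2.2}$$
*Now take $m=1$ and $x>0$, and put*
$$M=x^2+\sigma^2+1,\quad S=r_+r_-=hM,\quad b=\delta_{BU}(x)=\frac{2x}M,\quad d=\delta_*(x),\quad \eta=\frac{\rho h}{h+T}.$$

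(a) *We have $\rho<d<b<1$ and $b-d=\eta h$.*

(b) *If $d\le x$, then $\eta\le\min(x/2,1/3)$. If $x\ge5/3$, then $\eta\le5/(9x)$.*

(c) *If $\xi=d-x>0$, then $\sigma^2<1/3$, $M<2$, and $\xi\le\min(x/8,\ 0.07,\ \sqrt{0.06\,\sigma})$.*

PROOF. See the Appendix.

## 3. A general bound on the cutoff points

In this section $p=1$, and the density $f$ of $Z$ is positive, continuous, even, and decreasing on $(0,\infty)$. This is the class of models of Marchand *et al.* (2008). Priors need not be symmetric.

**THEOREM 1.** *Suppose that $EZ^4<\infty$, and let $\Pi$ be any probability measure on $[-1,1]$. For all sufficiently large $m/\sigma$, there is a $\theta\in[-m,m]$ with $R(\theta,\delta_\Pi)>R(\theta,\delta_{\rm mle})$.*

PROOF. See the Appendix.

The proof shows that the interior and the endpoints make incompatible demands. Dominance in the interior forces $\Pi$ to have a density there whose square root is concave. Such a prior fails at an endpoint if it has no atoms, and fails near an endpoint which carries an atom.

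The concavity condition is the one-dimensional form of the condition of Stein (1981). The underlying differential expression is familiar from second order minimax theory (Levit (1980), Bickel (1981)). Here the condition has to be shown necessary without smoothness assumptions on $\Pi$ or $f$.

**COROLLARY 1.** *If $EZ^4<\infty$, then $\sup_\Pi c_\Pi<\infty$.*

PROOF. Suppose that $c_{\Pi_n}\to\infty$. Along a subsequence, $\Pi_n$ converges weakly to some $\Pi$. For fixed $(m,\sigma)$ we have $\delta_{\Pi_n}\to\delta_\Pi$ pointwise, since $f$ is positive and continuous. Bounded convergence gives $R(\theta,\delta_\Pi)\le R(\theta,\delta_{\rm mle})$ for all $m$ and all $|\theta|\le m$. This contradicts Theorem 1. ∎

*Example 1.* Corollary 1 applies to the normal, Laplace, logistic and hyperbolic secant models, and to Student models with $\nu>4$. For each of these, no choice of prior can push the cutoff point beyond a constant depending only on the model.

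## 4. Bayesian dominance results for all $m$

The estimators $\delta_*$ and $\delta_{\rm bis}$ are unique Bayes estimators with respect to proper priors, and are therefore admissible.

**THEOREM 2.** *In the univariate Cauchy model, the estimator (2.2) satisfies $R(\theta,\delta_*)<R(\theta,\delta_{\rm mle})$ for all $m,\sigma>0$ and all $|\theta|\le m$. Hence $c_{\Pi_*}=\infty$.*

PROOF. See the Appendix.

*Remark 1.* Neither component of $\Pi_*$ has an infinite cutoff. Take $m=1$ and let $\sigma\to0$. Then $\delta_{BU}(X)$ tends in probability to $2\theta/(1+\theta^2)$, which differs from $\theta$ for $0<\theta<1$, whereas $\delta_{\rm mle}$ is consistent.

The arcsine prior fails at the endpoint, but only at second order. By Lemma 1(c) and the substitution $x=ke^s$ with $k=\sqrt{1+\sigma^2}$,
$$R(1,\delta_{\rm bis})=\frac{2\sigma}\pi\int_{\mathbb R}\rho\,ds,\qquad \rho+\rho^{-1}=2k\cosh s.$$
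Here $\rho=e^{-|s|}$ at $k=1$, and $|\partial\rho/\partial k|\le(\sinh^2s+k^2-1)^{-1/2}$. Hence $R(1,\delta_{\rm bis})=4\sigma/\pi+O(\sigma^3\log(1/\sigma))$, while
$$R(1,\delta_{\rm mle})=\frac2\pi\int_0^2z\arctan(\sigma/z)\,dz=\frac{4\sigma}\pi-\frac{\sigma^2}2+O(\sigma^3).$$

From dimension two onwards, no mass on the boundary is needed.

**THEOREM 3.** *Consider model (2.1).*

(a) *Suppose that $p\ge2$ and $\nu\le\max(1,\,2-28/p)$. Then $R(\theta,\delta_{\rm bis})<R(\theta,\delta_{\rm mle})$ for all $m,\sigma>0$ and all $\|\theta\|\le m$. Hence $c_{\Pi_\nu}=\infty$.*

(b) *Suppose that $p\ge1$ and $\nu\ge2$. Then $R(\theta,\delta_{\rm bis})>R(\theta,\delta_{\rm mle})$ on $\|\theta\|=m$ for all sufficiently large $m/\sigma$.*

PROOF. (a) The case $\theta=0$ follows from Lemma 1(a). Otherwise, rescale so that $\|\theta\|=1\le m$. Lemma 3 applies. With $\mu=r\wedge m$, the conditional risk of $\delta_{\rm mle}$ minus that of $\delta_{\rm bis}$, given $\|X\|=r$, is
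$$\Delta=(\mu-\rho_m)(\mu+\rho_m-2g).$$

*Location of the losses.* Suppose that $\Delta<0$. Lemmas 1(a) and 3(a) give $(r\wedge1)+\rho<3\rho-\rho^3$, that is, $\min(L,1/\rho)<2-u$. If $L<2-u$, then $\sigma^2<t<1$. If $1/\rho<2-u$, then $\rho+\rho^2>1$ and so $\rho>3/5$. In that case Lemma 1(b) gives $L<1/u<25/9$ and $\sigma^2<t(16-9t)/25<1$. Thus
$$\Delta<0\quad\Longrightarrow\quad t<16/9\ \text{ and }\ \sigma<1. \tag{4.1}$$
Since $\Delta>0$ for large $r$, the result follows if $\sigma\ge1$. Assume from now on that $\sigma<1$.

The factor $(1-\sigma^2/t)^{p/2-1}$ in Lemma 3(b) is nondecreasing in $t$. By (4.1), replacing it with its value at $t=16/9$ cannot increase the integral of $\Delta$. It therefore suffices to prove that $A_+>A_-$, where
$$A_+=\int_{16/9}^\infty\Delta\,L^{-\nu/2}J\,\frac{dt}{2t},\qquad A_-=\int_{\sigma^2}^{16/9}(-\Delta)_+\,J\,\frac{dt}{2t}.$$

*The gain.* Suppose that $L\ge25m^2/9$. Then $r^2=L(1-\sigma^2/t)\ge7L/16>m^2$, so $\mu=m$. Put $k=\rho_m/m$. Lemma 1(a) gives $k\le m/\sqrt L\le3/5$. Since $3z-z^3/m^2$ increases on $[0,m]$,
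$$2g\le3\rho-\rho^3/m^2\le3\rho_m-\rho_m^3/m^2=m(3k-k^3).$$
Hence $\Delta\ge m^2\varphi(k)$, where $\varphi(k)=(1-k)^2(1-k-k^2)$ is positive and decreasing on $[0,3/5]$. Consequently $\Delta\ge m^2\varphi(m/\sqrt L)$. Using $J\ge1$ and $t<L$, and substituting $z=m/\sqrt L$, we obtain
$$A_+\ge m^{2-\nu}\int_0^{3/5}\varphi(z)z^{\nu-1}dz\ge\int_0^{3/5}\varphi(z)z^{\nu-1}dz. \tag{4.2}$$

*The loss.* Write $\mu-\rho_m=\rho s$, so that $0<s\le(r-\rho)/\rho=t$. Since $\rho_m\ge\rho$, Lemma 3(a) gives
$$-\Delta\le us(\gamma-s).$$
Put $w=1-u$. We only need to consider $s<\gamma\le w$.

If $\nu\le1$, Lemma 3(c) gives
$$-\Delta J\le\frac4\pi\,s(1-w)\Big(1-\frac sw\Big)\le\frac4\pi\,s(1-\sqrt s)^2.$$
On $[0,1]$, the function $s(1-\sqrt s)^2$ increases up to its maximum $1/16$ at $s=1/4$. Therefore
$$A_-\le\frac2\pi\Big\{\int_0^{1/4}(1-\sqrt t)^2dt+\frac1{16}\log\frac{64}9\Big\}<0.16.$$
On the other hand, (4.2) gives $A_+\ge\int_0^{3/5}\varphi=0.220848$.

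If $1<\nu<2$, put $\alpha=\nu/2$. Lemma 3(b) and maximization over $w$ give
$$-\Delta J\le\varepsilon s\Big(1-\frac sw\Big)w^{-\alpha}\le\frac\varepsilon\alpha\Big(\frac\alpha{1+\alpha}\Big)^{1+\alpha}s^{1-\alpha}\le\frac{t^{1-\alpha}}p,$$
because $\varepsilon/\alpha=4/p$ and $(1+1/\alpha)^{1+\alpha}\ge4$. Hence
$$A_-\le\frac{(4/3)^{2-\nu}}{p(2-\nu)}\le\frac{(4/3)^{2-\nu}}{28}.$$
By (4.2),
$$A_+\ge(5/3)^{2-\nu}\int_0^{3/5}z\varphi(z)\,dz=0.036576\,(5/3)^{2-\nu}>A_-.$$

(b) Take $m=\|\theta\|=1$, let $\sigma\to0$, and put $B=r\vee1$. We have $B\|\delta_{\rm mle}-\theta\|^2=Q-\sigma^2-(r-1)_+^2$. With Lemma 1(c), this gives
$$R(\theta,\delta_{\rm mle})-R(\theta,\delta_{\rm bis})=E\Big[\Big(\frac1B-\frac1L\Big)Q\Big]-E\Big[\frac{\sigma^2+(r-1)_+^2}{B}\Big].$$
For $\sigma\le1$, we have $\sqrt L\le1+r_-\le1+\sqrt Q$ and $\sqrt Q\le3B$. Hence $1/B-1/L\le3\min(Q^{1/2},Q^{-1/2})$.

Write $Q=\sigma^2W^2$, where the density of $W=(1+\|Z\|^2)^{1/2}$ is $O(w^{-1-\nu})$ at infinity. The first expectation is at most $3\sigma^2E[W^2\min\{\sigma W,(\sigma W)^{-1}\}]$. This is $o(\sigma^2)$ for $\nu>2$, and $O(\sigma^2)$ for $\nu=2$.

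Since $r-1\ge\sigma\,\theta\cdot Z$, the second expectation is at least
$$\frac{\sigma^2}2\,E\big[1+(\theta\cdot Z)_+^2\,;\ \sigma\|Z\|\le1\big].$$
After division by $\sigma^2$, this has a positive limit for $\nu>2$ and tends to infinity for $\nu=2$. The risk difference is therefore eventually negative. ∎

*Example 2 (Multivariate Cauchy distributions).* For every $p\ge2$ and every radius $m$, the Bayes estimator with respect to the prior proportional to $(m^2-\|\theta\|^2)^{-1/2}$ is
$$\frac{4m^2X}{\Big(\sqrt{(\|X\|+m)^2+\sigma^2}+\sqrt{(\|X\|-m)^2+\sigma^2}\Big)^2},$$
and its risk is everywhere smaller than that of $\delta_{\rm mle}$. For comparison, Theorem 4 of Marchand *et al.* (2008) covers this shrinkage estimator when $m\le\sigma/\sqrt3$.

*Remark 2.* By Theorem 3, $c_{\Pi_\nu}=\infty$ in all sufficiently high dimensions if and only if $\nu<2$. We have not tried to optimize the constant 28. For univariate Student models, Theorems 1 and 2 decide whether an infinite cutoff exists when $\nu>4$ or $\nu=1$. They leave the other values of $\nu$ open.

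## Appendix

**PROOF OF LEMMA 3.** Put $\alpha=\nu/2$, $\beta=p/2$ and $a=\alpha+\beta>1$. For $x=r\omega$, Lemma 1(c) gives $Q=L\|\rho\omega-\theta\|^2$. The mean of $\|\rho\omega-\theta\|^{-2k}$ over unit vectors $\omega$ is ${}_2F_1(k,k-\beta+1;\beta;u)$ (Gradshteyn and Ryzhik (2007), formula 3.665.2). For $k=a-1$ and $k=a$, these means are
$$F_1={}_2F_1(a-1,\alpha;\beta;u)=\sum A_nu^n,\qquad F_2={}_2F_1(a,\alpha+1;\beta;u)=\sum B_nu^n.$$
With $B_{-1}=0$ and $\kappa=\alpha(a-1)/\beta\le\alpha$, the coefficients satisfy
$$B_n-B_{n-1}=\Big(1+\frac{2n}{a-1}\Big)A_n,$$
$$(n+1)A_{n+1}-nA_n=\Big\{\alpha-(1-\alpha)\frac{n+\alpha}{n+\beta}\Big\}A_n\le\kappa A_n.$$
Define $J=(1-u)F_2$. The first relation says that $J=F_1+2uF_1'/(a-1)$, so $J\ge1$. The second says that $(1-u)F_1'\le\kappa F_1$. Hence $F_1\le(1-u)^{-\alpha}$ and
$$J\le\Big(1+\frac{\varepsilon u}{1-u}\Big)F_1=\frac\varepsilon\gamma F_1.$$

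For (a), note that $1+u-2\rho g=F_1/F_2\ge(1-u)\gamma/\varepsilon$. Thus $2\rho g-2u\le(1-u)(1-\gamma/\varepsilon)=u\gamma$.

For (b), the density of $\|X\|$ is proportional to $r^{p-1}L^{-a}F_2$. By Lemma 1(b), $r^2=L(1-\sigma^2/t)$, and so
$$2r\,dr=(1+\sigma^2/t^2)\,dt=L(1-u)\,dt/t.$$
Substitution gives the stated density.

For (c), we have $\alpha\le1/2$ and $\beta\ge1$. By the logconvexity of the gamma function,
$$B_n\le\Big\{\frac{(3/2)_n}{n!}\Big\}^2=\frac4\pi\,\frac{\Gamma(n+3/2)^2}{\Gamma(n+1)^2}\le\frac4\pi(n+1).$$
Hence $F_2\le(4/\pi)(1-u)^{-2}$. ∎

**PROOF OF LEMMA 4.** Take $m=1$ and $x>0$. Write $z=x+i\sigma=\cosh(w_1+iw_2)$ with $w_1>0$, so that $\cosh w_1=\sqrt L$ and $\tanh w_1=T$. The Stieltjes transform of the arcsine law at $z$ is $(z^2-1)^{-1/2}=1/\sinh(w_1+iw_2)$. Taking imaginary parts gives $\int Q^{-1}d\Pi_1=1/(TS)$.

For the boundary uniform prior, the corresponding integral is $M/S^2=1/(hS)$. The two components of $\Pi_*$ thus have posterior weights in the ratio $h:T$. Their posterior means are $\rho$, by Lemma 2, and $b=\rho(1+h)$. This proves (2.2) and (a).

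Since $\rho=x(1-T^2)$ and $h=(1-u)/(1+u)\le1$, we have
$$d-x=T(\eta-xT),\qquad \eta\le\frac\rho{1+T}=x(1-T),\qquad \eta^2\le\frac{uh}{4T}. \tag{A.1}$$

(b) If $d\le x$, then $\eta\le x\min(T,1-T)\le x/2$. Suppose also that $\eta>1/3$. Then $T<9uh/4$ by (A.1). Now $uh\le3-2\sqrt2$, and $\rho uh=u(1-u)\rho/(1+u)\le1/8$. Hence
$$T^2+3\rho T<0.15+27/32<1.$$
This contradicts $1/3<\eta\le xT=\rho T/(1-T^2)$.

Finally, $\rho x=uL<1$. For $x\ge5/3$ we thus have $T^2=1-\rho/x\ge16/25$, and $\eta\le\rho/(1+T)\le5/(9x)$.

(c) By (A.1), $0<\xi\le xT(1-2T)\le x/8$. In particular $T<1/2$, and so $\sigma^2<t<1/3$. Also, $b>d>x$ gives $M<2$. Next,
$$\xi\le\rho\Big(\frac{\sqrt{hT}}2-T^2\Big)\le\frac3{16}\rho h^{2/3}<0.07,$$
the maxima being attained at $T=h^{1/3}/4$ and at $u=1/3$.

For the last bound, put $j=1-ut/(1-u)$. By Lemma 1(b), $\sigma^2=t(1-u)j$, so that $0<j<1$ and $\sigma\ge Tj^2\sqrt{1-u}$. Since $xT/\eta\ge t/h\ge1-j$, we have $\xi\le\eta Tj$. Therefore
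$$\frac{\xi^2}\sigma\le\frac{uh}{4\sqrt{1-u}}=\frac{u\sqrt{1-u}}{4(1+u)}<0.06,$$
the maximum being attained at $u=(\sqrt{17}-3)/2$. ∎

**PROOF OF THEOREM 1.** Take $m=1$ and put $V=EZ^2$. Suppose that $R(\cdot,\delta_\Pi)\le R(\cdot,\delta_{\rm mle})$ along a sequence $\sigma\to0$. All limits below are along this sequence or a subsequence. Since $\delta_{\rm mle}$ is a projection,
$$R(\theta,\delta_\Pi)\le\sigma^2V\quad(|\theta|\le1),\qquad R(-1,\delta_\Pi)\le\sigma^2V/2. \tag{A.2}$$

As in Berger (1975), let $F(z)=V^{-1}\int_z^\infty sf(s)\,ds$. This is a bounded even probability density. Write $f_\sigma=\sigma^{-1}f(\cdot/\sigma)$, define $F_\sigma$ likewise, and put
$$q_\sigma=f_\sigma*\Pi,\qquad U_\sigma=F_\sigma*\Pi,\qquad \ell_\sigma=U_\sigma'/q_\sigma.$$
Then $\delta_\Pi(x)=x+\sigma^2V\ell_\sigma(x)$, and
$$R(\theta,\delta_\Pi)-\sigma^2V=\sigma^4V^2\int\{\ell_\sigma^2(x)f_\sigma(x-\theta)-2\ell_\sigma(x)F_\sigma'(x-\theta)\}\,dx.$$

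*Step 1: a limiting inequality.* Let $\phi\in C_c^\infty(-1,1)$. Put $a_\sigma=f_\sigma*\phi^2$ and $k_\sigma=F_\sigma*(\phi^2)'$, which converge uniformly to $\phi^2$ and $(\phi^2)'$. Integrating (A.2) against $\phi^2$ gives
$$\int(\ell_\sigma^2a_\sigma-2\ell_\sigma k_\sigma)\le0. \tag{A.3}$$
With $\phi_\pm=\phi(x\pm\sigma Z)$, symmetry gives $k_\sigma(x)=E[Z(\phi_+^2-\phi_-^2)]/(2\sigma V)$. Let $Y$ be uniform on $[-1,1]$ and independent of $Z$. The Cauchy–Schwarz inequality gives
$$\frac{k_\sigma^2}{a_\sigma}\le\frac{E[Z^2(\phi_+-\phi_-)^2]}{\sigma^2V^2}\le\frac4{V^2}E[Z^4\phi'(x+\sigma YZ)^2]. \tag{A.4}$$
Because $EZ^4<\infty$, the right side converges in $L^1(\mathbb R)$ to a multiple of $\phi'^2$.

By (A.3), $\int\ell_\sigma^2a_\sigma\le4\int k_\sigma^2/a_\sigma=O(1)$. Thus $\ell_\sigma$ is bounded in $L^2_{\rm loc}(-1,1)$, and we may assume that it converges weakly there to some $\ell$.

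Off the support of $\phi$, the integrand in (A.3) is at least $-k_\sigma^2/a_\sigma$, whose integral over that set tends to zero by (A.4). Weak lower semicontinuity now gives
$$\int(\ell^2\psi-2\ell\psi')\le0 \tag{A.5}$$
for $\psi=\phi^2$. By approximation, (A.5) holds for every nonnegative $\psi\in H^1$ with compact support in $(-1,1)$.

*Step 2: regularity of $\Pi$.* For $z\ge1$ we have $F(z-1)\ge f(z)/(2V)$, and $f/F$ is bounded on $[-1,1]$. Hence $f(z)$ is at most a constant times $F(z-1)+F(z)+F(z+1)$. It follows that, for some constant $C$,
$$q_\sigma(x)\le C\sup_{|x'-x|\le\sigma}U_\sigma(x').$$

Fix $x_0\in(-1,1)$. By Step 1, we can choose $r_0>0$ such that $C\int_{|x-x_0|\le2r_0}|\ell_\sigma|\le1/2$ for all small $\sigma$. Let $N(r)$ be the supremum of $U_\sigma$ over $|x-x_0|\le r$. Since $U_\sigma$ is a probability density and $U_\sigma'=\ell_\sigma q_\sigma$,
$$N(r)\le\frac1{2r_0}+\frac12N(r+\sigma)\qquad(r_0\le r\le2r_0).$$
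Iteration gives $N(r_0)\le1/r_0+2^{-\lfloor r_0/\sigma\rfloor}F(0)/\sigma=O(1)$.

Thus $U_\sigma$ and $q_\sigma$ are locally uniformly bounded, and $U_\sigma$ is bounded in $H^1_{\rm loc}(-1,1)$. As $U_\sigma\to\Pi$ weakly, the restriction of $\Pi$ to $(-1,1)$ has a continuous density $q\in H^1_{\rm loc}$. Since $zf(z)\to0$ at infinity, $q_\sigma\to q$ locally uniformly. Hence $q'=\ell q$, and $q$ is either identically zero or everywhere positive.

In the second case, take $\psi=\chi\sqrt q$ in (A.5), with $0\le\chi\in C_c^\infty(-1,1)$. This gives $\int(\sqrt q)'\chi'\ge0$. In both cases, therefore, $\sqrt q$ is concave. In particular, $q$ is bounded.

*Step 3: the endpoints.* Put $D_\sigma(z)=\{\delta_\Pi(-1+\sigma z)+1\}/\sigma$. If $\Pi\{-1\}>0$, then for each $z$,
$$0\le D_\sigma(z)\le\frac{\sigma\|q\|_\infty\int_0^\infty sf(z-s)\,ds+\sigma^{-1}f(z-2/\sigma)}{\Pi\{-1\}f(z)}\longrightarrow0.$$
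By Fatou's lemma, $\liminf\sigma^{-2}R(-1+\sigma s,\delta_\Pi)\ge s^2$. This contradicts (A.2) when $s>\sqrt V$. An atom at $+1$ is excluded in the same way.

So $\Pi$ has no atoms and $q>0$. By concavity, either $q(-1+)>0$ or $q$ is nondecreasing near $-1$. Now $D_\sigma(z)$ is the mean of the density proportional to $q(-1+\sigma s)f(z-s)$ on $(0,2/\sigma)$. Conditioning on $s\le n$ can only lower this mean. On $(0,n)$, the factor $q(-1+\sigma s)$ is either asymptotically constant or nondecreasing, and removing a nondecreasing factor also lowers the mean. Letting $\sigma\to0$ and then $n\to\infty$, we obtain
$$\liminf D_\sigma(z)\ge\frac{H(z)}{\Phi(z)},\qquad H(z)=E(z-Z)_+,\quad \Phi(z)=P(Z\le z).$$

The ratio $H/\Phi$ is the flat-prior estimator on a half-line of Katz (1961) and Farrell (1964), whose risk at the endpoint is known to be $V$. Indeed, with $Z'$ an independent copy of $Z$, integration by parts gives
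$$\int\frac{H^2f}{\Phi^2}=\Big[-\frac{H^2(1-\Phi)}\Phi\Big]_{-\infty}^\infty+2\int H(1-\Phi)=E(Z'-Z)_+^2=V.$$
The boundary terms vanish because $H^2/\Phi\le E(z-Z)_+^2\to0$ at $-\infty$, and $z^2(1-\Phi)\to0$ at $+\infty$. Fatou's lemma now gives $\liminf\sigma^{-2}R(-1,\delta_\Pi)\ge V$, which contradicts (A.2). ∎

**PROOF OF THEOREM 2.** Take $m=1$ and $0\le\theta\le1$, and use the notation of Lemma 4. For $x>0$, put
$$\mu=x\wedge1,\qquad y=\theta^2,\qquad \bar y=1-y,\qquad v=x^2+\sigma^2-y,$$
$$M_y=x^2+\sigma^2+y,\qquad S_y^2=M_y^2-4yx^2=v^2+4\sigma^2y.$$
Note that $M_1=M$ and $S_1=S\ge2\sigma$. Adding the contributions of $\pm x$ gives
$$R(\theta,\delta_{\rm mle})-R(\theta,\delta_*)=\frac{2\sigma}\pi\int_0^\infty I_y\,dx,\qquad I_y=\frac{(\mu-d)\{(\mu+d)M_y-4yx\}}{S_y^2}.$$
By Lemma 4(a),
$$I_1=\frac{(\mu-d)(\mu+d-2b)M}{S^2}=\frac{(\mu-b)^2M}{S^2}-\frac{\eta^2}M. \tag{A.6}$$

*Step 1: comparison with the endpoint.* We claim that
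$$I_y\ge\min(0,I_1)\ \text{ if }d\le x,\qquad\text{and}\qquad I_y\ge I_1\ \text{ if }x\ge1. \tag{A.7}$$
Assume that $d\le x$, which is automatic for $x\ge1$. Then $d\le\mu$ and $4x-\mu-d\ge2x$. The numerator of $I_y$ is thus nonincreasing in $y$, so $I_1\ge0$ implies $I_y\ge0$. Moreover,
$$S_y^2(I_y-I_1)=\bar y\,\big\{(\mu-d)(4x-\mu-d)+I_1(2M-4x^2-\bar y)\big\}.$$

If $I_1<0$, then (A.6) gives $|I_1|\le2(\mu-d)\eta/S\le(\mu-d)x/S$. Also, $M-2x^2=L(1+u-2uL)\le S$. The second term in braces is therefore at least $-2x(\mu-d)$, and $I_y\ge I_1$.

If $I_1\ge0$ and $x\ge1$, then $I_1\le(1-d)(1-b)M/S^2=(1-d)/r_+^2$, while $2M-4x^2-\bar y\ge-2r_+^2$. Again $I_y\ge I_1$. This proves (A.7).

*Step 2: the terms of (A.6).* By Lemma 4(b) and $M\ge1+x^2$,
$$\int_{\{x<1,\ d\le x\}}\frac{\eta^2}M\,dx\le\int_0^{2/3}\frac{x^2\,dx}{4(1+x^2)}+\int_{2/3}^1\frac{dx}{9(1+x^2)}<0.0416, \tag{A.8}$$
$$\int_1^\infty\frac{\eta^2}M\,dx\le\int_1^{5/3}\frac{dx}{9(1+x^2)}+\int_{5/3}^\infty\frac{25\,dx}{81x^2(1+x^2)}<0.0457. \tag{A.9}$$
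The positive term of (A.6) has the following integral over $(1,\infty)$:
$$G(\sigma)=\int_1^\infty\frac{r_-^2}{r_+^2M}\,dx=\int_1^\infty\Big(\frac2{r_+^2}-\frac1M\Big)dx=\int_0^1\Big\{\frac4{4+\sigma^2z^2}-\frac1{1+z^2+\sigma^2z^2}\Big\}dz.$$
In particular, $G(0)=1-\pi/4>0.2146$.

*Step 3: the case $\sigma^2\ge1/3$.* Here $d\le x$ for all $x>0$, by Lemma 4(c).

Suppose that $\sigma^2\le2$. For $x\ge1$ we have $M\le2(1+x^2)$ and $r_-/r_+\ge(x-1)/(x+1)$. Hence $G(\sigma)\ge G(0)/2>0.107$. By (A.6)–(A.9),
$$\int_0^\infty I_y\,dx>0.107-0.0416-0.0457>0.$$

Suppose that $\sigma^2>2$. Then $L>3$ and $\rho+1/\rho=M/x\ge2\sqrt3$, so that $\mu>3\rho$. Hence $\mu+d>4\rho>2b$. Thus $I_1\ge0$, with strict inequality for $x\ge1$, and (A.7) gives the result.

From now on, assume that $\sigma^2<1/3$.

*Step 4: the gain on $(1,\infty)$.* For $x\ge1$, we claim that
$$I_y\ge\bar yI_0+yI_1. \tag{A.10}$$
Put $K=2(x^2-\sigma^2)$, so that $K-y>0$. The numerator of $I_y$ is affine in $y$, and $S_y^2=S_0^2-Ky+y^2$. Therefore
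$$S_y^2(I_y-\bar yI_0-yI_1)=y\bar y\,\{I_0(K-y)+I_1(1+y-K)\}.$$
If $I_1\ge0$, the expression in braces equals $(I_0-I_1)(K-y)+I_1$, which is nonnegative by (A.7).

If $I_1<0$, then $|I_1|\le(1-d)(b-d)M/S^2=(1-d)\eta/S\le(1-d)/(6\sigma)$. Also, $1+y-K\le2\sigma^2$ and $I_0=(1-d^2)/(x^2+\sigma^2)$. The expression in braces is then at least
$$(1-d)\Big\{\frac{2x^2-5/3}{x^2+1/3}-\frac\sigma3\Big\}\ge(1-d)\Big(\frac14-\frac\sigma3\Big)>0.$$
This proves (A.10).

The last formula for $G$ gives
$$G(\sigma)-G(0)\ge\sigma^2\int_0^1\Big\{\frac{6z^2}{7(1+z^2)^2}-\frac{z^2}4\Big\}dz=\sigma^2\Big\{\frac67\Big(\frac\pi8-\frac14\Big)-\frac1{12}\Big\}>0.$$
Hence $\int_1^\infty I_1\,dx>0.2146-0.0457=0.1689$.

Next, put $z^2=x^2+\sigma^2$. Then $1-d^2\ge1-b^2=S^2/M^2\ge(z^2-1)^2/(z^2+1)^2$, and $dx/dz\ge1$. Thus
$$\int_1^\infty I_0\,dx\ge\int_{2/\sqrt3}^\infty\frac{(z^2-1)^2\,dz}{z^2(z^2+1)^2}\ge2-\frac\pi2-\int_1^{2/\sqrt3}(z-1)^2dz>0.4279.$$
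By (A.10),
$$\int_1^\infty I_y\,dx>0.1689+0.259\,\bar y. \tag{A.11}$$

*Step 5: the loss where $\xi=d-x>0$.* On this set, $x<1$ and $v<\bar y$, because $M<2$. There,
$$-I_y=\xi^2\frac{M_y}{S_y^2}+\frac{2x\,\xi\,v}{v^2+4\sigma^2y}.$$
The Cauchy density has total mass one, so $\int_0^\infty M_yS_y^{-2}dx=\pi/(2\sigma)$. By Lemma 4(c), the first term therefore contributes at most $0.03\pi<0.0943$. The second contributes at most
$$\Lambda=\int_0^{\bar y}\frac{\xi_+\,v\,dv}{v^2+4\sigma^2\theta^2},$$
where $\xi_+=0$ at values of $v$ which are not attained. Combining this with (A.6)–(A.8) and (A.11) gives
$$\int_0^\infty I_y\,dx>0.033+0.259\,\bar y-\Lambda. \tag{A.12}$$

We use the inequality $\log(1+z^2)\le1.6\sqrt z$. For $z\le2.56$ it follows from $\log(1+z^2)\le z$, and for larger $z$ from $\log(1+z^2)\le(4/e)\sqrt z+z^{-2}$. For $\theta,v_0>0$, Lemma 4(c) then gives
$$\int_0^{v_0}\frac{\xi_+\,v\,dv}{v^2+4\sigma^2\theta^2}\le\frac{\sqrt{0.06\,\sigma}}2\log\Big(1+\frac{v_0^2}{4\sigma^2\theta^2}\Big)\le0.14\sqrt{v_0/\theta}. \tag{A.13}$$
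Three ranges of $\theta$ remain to be checked.

If $\theta\ge0.6$, then $\Lambda\le0.181\sqrt{\bar y}$, whereas $0.033+0.259\,\bar y\ge0.184\sqrt{\bar y}$ by the arithmetic–geometric mean inequality.

If $1/3\le\theta<0.6$, then $\Lambda\le0.243\sqrt{\bar y}$, whereas $0.033+0.259\,\bar y\ge0.248\sqrt{\bar y}$ because $\sqrt{\bar y}\ge0.8$.

If $\theta<1/3$, apply (A.13) with $v_0=\theta^2$; this part is absent when $\theta=0$. For $v>\theta^2$, use $\xi\le\min(0.07,x/8)$ and $x\le\sqrt{v+\theta^2}\le\sqrt v+\theta^2/(2\sqrt v)$. This gives
$$\Lambda\le0.14\sqrt\theta+\frac\theta8+\int_{\theta^2}^1\min\Big(0.07,\frac{\sqrt v}8\Big)\frac{dv}v\le0.2212+0.14\sqrt\theta-\frac\theta8\le0.2604,$$
whereas $0.033+0.259\,\bar y>0.263$.

In every case the right side of (A.12) is nonnegative, which completes the proof. ∎
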